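\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Pro}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\rk}{rk}

\title{Recurrent Submodular Welfare and\\ Matroid Blocking Bandits by Merging Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
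Papadigenopoulos and Caramanis showed that interleaved scheduling is an asymptotic $(1-\frac1e)$-approximation for Recurrent Submodular Welfare, and hence for blocking bandits under any matroid constraint. Their proof passes from an integer program to a convex relaxation and then invokes the correlation gap theorem. We give a short, self-contained proof that works on the optimal schedule itself. Toss one coin for each use of an element in that schedule, then merge the coins belonging to the same round. Merging cannot raise the expected value, by the definition of submodularity. Afterwards some whole round survives with probability at least $1-\frac1e$, and symmetry finishes the proof. We also recover their regret theorem without basis exchanges or suboptimality gaps. For $k$ arms and rank $r$, its leading term improves from $k\sqrt{T\ln T}$ to $\sqrt{krT\ln T}$.
\end{abstract}

\section{Introduction}

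In the classical \emph{multi-armed bandit} model, every action can be repeated as often as the player likes. \emph{Blocking bandits}~\cite{BSSS19} drop this assumption: an arm must rest for a fixed time after each use. \emph{Matroid bandits}~\cite{KWAEE14} extend the model in another direction, letting the player pull an independent set of arms in each round. Papadigenopoulos and Caramanis~\cite{PC21} combined the two.

\begin{problem}[Matroid Blocking Bandits (MBB)]
A matroid $\M=(\A,\I)$ of rank $r$ is given on a set $\A$ of $k$ arms. Arm $i$ has a known integer delay $d_i\ge1$ and an unknown reward distribution on $[0,1]$ with mean $\mu_i$. In each of $T$ rounds the player pulls an independent set, and then sees and collects the reward of every arm in it. Any two pulls of arm $i$ must be at least $d_i$ rounds apart. The player does not know $T$ and seeks the largest expected total reward.
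\end{problem}

Their main result is that a $1-\frac1e$ fraction of the optimum can be collected efficiently for every matroid, up to an additive loss. They derive it from a guarantee for a more general scheduling problem.

\begin{problem}[Recurrent Submodular Welfare (RSW)]
Given a monotone submodular function $f:2^{\A}\to\mathbb{R}_{\ge0}$ and integer delays $d_i\ge1$, choose sets $\A_1,\dots,\A_T\subseteq\A$ maximizing $\sum_{t}f(\A_t)$, so that any two rounds that use element $i$ are at least $d_i$ apart.
\end{problem}

Their algorithm for RSW uses each element $i$ once every $d_i$ rounds, starting from a random phase. The purpose of this paper is to give it an analysis that is about as simple as the algorithm.

\subsection{Related Work}

The algorithms studied here, and the reduction from MBB to RSW through the weighted rank function, come from~\cite{PC21}, which builds on the interleaved rounding of Kleinberg and Immorlica~\cite{KI18}. The analysis in~\cite{PC21} writes RSW as an integer program, replaces the objective by the concave closure of $f$, averages over time, and rescales to a feasible point of a convex program. The factor $1-\frac1e$ is then imported from the \emph{correlation gap} theorem, which compares the concave closure with the multilinear extension. A second analysis in~\cite{PC21}, specific to matroids, imports the same theorem.

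That theorem has several proofs. Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV07} use Poisson clocks and a differential inequality. Agrawal, Ding, Saberi and Ye~\cite{ADSY10} split elements into copies until the extremal distribution is uniform on the parts of a partition, sort the parts by value, and unroll a recursion on cost shares. The argument closest to ours is that of Vondr\'ak~\cite{Von07}; see also \cite[Appendix~B]{CVZ14} and \cite[Appendix~A]{CL21}. It subsamples the sets of the extremal distribution and applies a many-set version of the sampling lemma of Feige, Mirrokni and Vondr\'ak~\cite{FMV11}. It then sorts the sets by value and proves a separate numerical inequality for the resulting weighted sum.

Our proof is indebted to these works. Giving each use of an element its own coin is the subsampling of~\cite{Von07} and the splitting of~\cite{ADSY10}. The inequality that we reach by merging coins is the many-set sampling lemma. A single merge is the two-variable case of the fact that the multilinear extension dominates the Lov\'asz extension \cite[Appendix~A]{Von13}. Choosing a uniformly random survivor is the symmetric case of the contention resolution of Feige and Vondr\'ak~\cite{FV10}. None of these results is assumed below.

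On the learning side, \cite{PC21} follows~\cite{KWAEE14}: it matches arms by basis exchange, bounds the regret of each pair in terms of its gap, and then treats small and large gaps separately. We instead sum the confidence widths of the UCB indices~\cite{ACF02}. This technique is standard. Bounds of order $\sqrt{krT\ln T}$ are known for combinatorial semi-bandits~\cite{KWAS15}, including those with sleeping arms~\cite{LLJ19,AGGN21}. For this part we claim only the observation that the standard argument applies.

\subsection{Our Contributions}

Let $d_{\max}=\max_i d_i$, and let $\OPT(T)$ be the optimal expected reward over $T$ rounds for the problem at hand. We prove the main guarantee \cite[Theorem~1.3]{PC21} for the same algorithm, with an explicit additive term.

\begin{theorem}\label{thm:rsw}
For every RSW instance and every $T\ge1$, the expected reward of \textsc{interleaved-submodular} satisfies
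\[
\Rew^{IS}(T)\ \ge\ \Big(1-\frac1e\Big)\OPT(T)-(d_{\max}-1)f(\A).
\]
\end{theorem}

The simplification comes from not relaxing the problem. A relaxation replaces the optimal schedule by an arbitrary distribution over sets, and so forgets that all rounds have \emph{equal weight}. We keep the schedule and append $d_{\max}-1$ empty rounds. The padding does the work of the two mathematical programs and the rescaling. The equal weights let one appeal to symmetry replace the differential inequality, or the sorting and the numerical estimate, of the proofs above. What remains is one computation with two coins. The proof uses no continuous extension of $f$, and it establishes along the way the equal-weight case of the correlation gap.

The $(1-\frac1e)$-approximation for MBB with known means \cite[Theorem~4.2]{PC21} follows as Theorem~\ref{thm:ig}. For unknown means we obtain the following.

\begin{theorem}\label{thm:ucb}
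For every MBB instance and every $T\ge1$, the expected reward of \textsc{interleaved-ucb} satisfies
\[
\Rew^{IB}(T)\ \ge\ \Big(1-\frac1e\Big)\OPT(T)-4\sqrt{2krT\ln T}-k(r+1)-(d_{\max}-1)r.
\]
\end{theorem}

Since $r\le k$, this implies the bound $\mathcal{O}(k\sqrt{T\ln T}+k^2+d_{\max}r)$ on the $(1-\frac1e)$-regret in \cite[Theorem~1.4]{PC21}.

Beyond the basic properties of matroid rank, the only result we quote is Hoeffding's inequality, which is needed only for Theorem~\ref{thm:ucb}. It is stated in Appendix~\ref{app:hoeffding}. Two routine verifications appear in Appendix~\ref{app:omitted}.

\section{Preliminaries on Matroids and Submodular Functions}

We write $[n]=\{1,\dots,n\}$, and $w(S)=\sum_{i\in S}w_i$ for a vector $w$.

\paragraph{Submodular functions and random sets.}
A function $f$ is \emph{monotone} if $f(X)\le f(Y)$ whenever $X\subseteq Y$, and \emph{submodular} if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. If it is both, then taking $X=S\cup B$ and $Y=S\cup C$ gives
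\begin{equation}\label{eq:sub}
f(S\cup B)+f(S\cup C)\ \ge\ f(S\cup B\cup C)+f(S).
\end{equation}
A \emph{product set} with marginals $x$ is a random set containing each $i\in\A$ independently with probability $x_i$. It can be realized as $\{i:U_i<x_i\}$ with independent uniform $U_i\in[0,1]$. So raising the marginals cannot lower its expected value under a monotone $f$.

\paragraph{The weighted rank function.}
In a matroid $\M=(\A,\I)$, all maximal independent subsets of a set $S$ have the same size $\rk(S)$, and $\rk$ is monotone and submodular~\cite{Sch03}. The \emph{greedy algorithm} scans $S$ in a given order and keeps each element whose addition preserves independence. For $w\in\mathbb{R}^{\A}_{\ge0}$, let $f_w(S)=\max\{w(I):I\in\I,\ I\subseteq S\}$. The next lemma is classical (see~\cite{Sch03,CCPV07}), and we prove it in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:rank}
The function $f_w$ is monotone and submodular. Run on $S$ in any order along which $w$ is non-increasing, the greedy algorithm returns a set of weight $f_w(S)$.
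\end{lemma}

\section{Recurrent Submodular Welfare}

Fix a monotone submodular $f:2^{\A}\to\mathbb{R}_{\ge0}$ and the delays $d_i$.

\begin{algorithm}[\textsc{interleaved-submodular} (IS) \cite{PC21}]\label{alg:is}
Draw independent uniform offsets $\rho_i\in[0,1]$ for $i\in\A$. In round $t$, use the set $\G_t$ of all $i$ for which $[\frac{t}{d_i}+\rho_i,\frac{t+1}{d_i}+\rho_i)$ contains an integer.
\end{algorithm}

\subsection{Correctness and approximation guarantee}

The rule assigns element $i$ to a uniformly random residue class of rounds modulo $d_i$. This gives the only property of the algorithm that we need (see Appendix~\ref{app:omitted}).

\begin{fact}\label{fact:phase}
The schedule $\G_1,\G_2,\dots$ respects the delays, and each $\G_t$ is a product set with marginals $1/d_i$.
\end{fact}

Fix $p\in[0,1]$, and let $L$ be a finite list of subsets of $\A$, possibly with repetitions. Toss an independent coin for each entry, keeping the entry with probability $p$, and define
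\[
V(L)=\E{f(\text{union of the kept entries})}.
\]
Neither the order of the entries nor the presence of empty entries affects $V$.

\begin{lemma}[Merging two coins]\label{lem:merge}
Replacing two entries $B,C$ of a list by the single entry $B\cup C$ does not increase $V$.
\end{lemma}

\begin{proof}
Condition on the other coins, and let $S$ be the union of the other kept entries. Before the merge, the outcomes ``only $B$'' and ``only $C$'' each have probability $p(1-p)$. The merge removes them, and raises the probabilities of ``both'' and ``neither'' by $p(1-p)$ each. So the conditional expectation drops by
\[
p(1-p)\big[f(S\cup B)+f(S\cup C)-f(S\cup B\cup C)-f(S)\big],
\]
which is nonnegative by~\eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsw}]
Let $N=T+d_{\max}-1$ and $p=1/N$. Take an optimal schedule $O_1,\dots,O_T$ and set $O_t=\emptyset$ for $T<t\le N$. For each $i$, the intervals $\{t,\dots,t+d_i-1\}$ with $i\in O_t$ are disjoint subsets of $[N]$. Hence $i$ is used at most $N/d_i$ times.

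\emph{One coin per use.} Let $L$ have one entry $\{i\}$ for each pair $(i,t)$ with $i\in O_t$. Different elements have different coins, so the union of the kept entries is a product set. By the union bound, it contains $i$ with probability at most $pN/d_i=1/d_i$. Fact~\ref{fact:phase} and monotonicity give $\E{f(\G_1)}\ge V(L)$.

\emph{One coin per round.} Merge entries that come from the same round, two at a time. Lemma~\ref{lem:merge} gives $V(L)\ge V(O_1,\dots,O_N)$.

\emph{One surviving round.} At least one of the $N$ rounds is kept with probability $1-(1-\frac1N)^N\ge1-\frac1e$. Conditioned on this event, choose one of the kept rounds uniformly at random and call it $\tau$. By symmetry $\tau$ is uniform on $[N]$, and the union of the kept entries contains $O_\tau$. As $f$ is monotone and nonnegative,
\[
\E{f(\G_1)}\ \ge\ V(O_1,\dots,O_N)\ \ge\ \Big(1-\frac1e\Big)\frac1N\sum_{t\in[N]}f(O_t)\ \ge\ \Big(1-\frac1e\Big)\frac{\OPT(T)}{N}.
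\]
Finally, $\Rew^{IS}(T)=T\,\E{f(\G_1)}$ by Fact~\ref{fact:phase}, so $N\,\E{f(\G_1)}\le\Rew^{IS}(T)+(d_{\max}-1)f(\A)$.
\end{proof}

\begin{remark}
The same proof gives the exact asymptotic ratio of IS for each $d_{\max}=D\ge2$. Let $q=(1-1/D)^D$, and choose $p$ with $(1-p)^N=q$. In the first step, element $i$ is missing with probability at least $q^{1/d_i}\ge1-1/d_i$, because $(1-1/d)^d$ increases with $d$. In the last step, some round is kept with probability $1-q$. So $1-\frac1e$ can be replaced by $1-q$. This is attained on the tight example of~\cite{PC21}: for $D$ elements of delay $D$ and $f(S)=\min\{|S|,1\}$, we have $\OPT(T)=T$ and $\Rew^{IS}(T)=(1-q)T$.
\end{remark}

\section{Matroid Blocking Bandits}

The rewards of round $t$ are drawn independently of the past and of the set $\A_t$ pulled in that round. The expected reward of any policy is therefore $\E{\sum_{t\in[T]}\mu(\A_t)}$.

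\subsection{The full-information setting}

\begin{algorithm}[\textsc{interleaved-greedy} (IG) \cite{PC21}]
Generate the sets $\G_t$ as in Algorithm~\ref{alg:is}. In round $t$, run the greedy algorithm on $\G_t$ in non-increasing order of the means $\mu_i$, and pull the set it returns.
\end{algorithm}

The algorithm is feasible by Fact~\ref{fact:phase}, and makes at most $k$ independence queries per round.

\begin{theorem}\label{thm:ig}
For every MBB instance and every $T\ge 1$, we have $\Rew^{IG}(T)\ge(1-\frac1e)\OPT(T)-(d_{\max}-1)r$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rank}, $f_\mu$ is monotone and submodular, and $\Rew^{IG}(T)=\sum_t\E{f_\mu(\G_t)}$ is the reward of IS on $f_\mu$. Every run of an MBB policy is a feasible RSW schedule with $\mu(\A_t)=f_\mu(\A_t)$. So the MBB optimum is at most the RSW optimum for $f_\mu$. Apply Theorem~\ref{thm:rsw} and use $f_\mu(\A)\le r$.
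\end{proof}

\subsection{The bandit setting and regret analysis}

As usual, we may draw an i.i.d.\ sequence of rewards for each arm in advance and reveal its next term at each pull. Let $\hat\mu_{i,s}$ be the average of the first $s$ terms for arm $i$, and let $T_i(t)$ count the pulls of $i$ before round $t$. The algorithm \textsc{interleaved-ucb} (IB) of~\cite{PC21} is IG with the means replaced by the indices
\[
\bar\mu_{i,t}=\hat\mu_{i,T_i(t)}+\sqrt{\frac{2\ln t}{T_i(t)}},
\]
where $\bar\mu_{i,t}=+\infty$ if $T_i(t)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
Let $\A_t$ be the set pulled by IB, and call $f_\mu(\G_t)-\mu(\A_t)$ the \emph{loss} of round $t$. The expected total loss is $\Rew^{IG}(T)-\Rew^{IB}(T)$. By Theorem~\ref{thm:ig}, it suffices to bound it by $kr+k+4\sqrt{2krT\ln T}$.

Call round $t$ \emph{good} if $|\hat\mu_{i,s}-\mu_i|\le\sqrt{2\ln(t)/s}$ for all $i\in\A$ and $1\le s<t$, and \emph{bad} otherwise. Round $1$ is good. By Theorem~\ref{thm:hoeffding} and the union bound, round $t$ is bad with probability at most $2kt^{-3}$. The expected loss of the bad rounds is thus at most $r\sum_{t\ge2}2kt^{-3}\le kr$.

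Let $u_t$ be the vector with entries $u_{i,t}=\min\{1,\bar\mu_{i,t}\}$. It is non-increasing along the order used by IB, so $u_t(\A_t)=f_{u_t}(\G_t)$ by Lemma~\ref{lem:rank}. In a good round $\mu_i\le u_{i,t}$ for every $i$, and therefore
\[
f_\mu(\G_t)-\mu(\A_t)\ \le\ f_{u_t}(\G_t)-\mu(\A_t)\ =\ \sum_{i\in\A_t}(u_{i,t}-\mu_i).
\]
The term of arm $i$ is at most $1$ if $T_i(t)=0$, and at most $2\sqrt{2\ln(T)/s}$ if $T_i(t)=s\ge1$. Each value of $T_i(t)$ occurs at no more than one pull of $i$, and $\sum_{s=1}^m s^{-1/2}\le2\sqrt m$. So if arm $i$ is pulled $m_i$ times in all, its terms sum to at most $1+4\sqrt{2m_i\ln T}$. Since $\sum_i m_i\le rT$, the Cauchy--Schwarz inequality bounds the total loss of the good rounds by $k+4\sqrt{2krT\ln T}$.
\end{proof}

\section*{Conclusion and Further Directions}

The factor $1-\frac1e$ of interleaved scheduling comes from the chance that at least one of $N$ coins of bias $1/N$ lands heads. Blocking enters the proof only through the number of uses of each element, and submodularity only through the merging of two coins. We have not revisited the hardness result for RSW or the gap-dependent regret estimate in~\cite{PC21}. Nor does our argument address the question, raised there, of whether another efficient algorithm can beat $1-\frac1e$ for MBB with unbounded delays.

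\appendix

\section{Concentration Inequalities}\label{app:hoeffding}

\begin{theorem}[Hoeffding \cite{Hoe63}]\label{thm:hoeffding}
If $\hat\mu$ is the average of $s$ i.i.d.\ random variables in $[0,1]$ with mean $\mu$, then $\Pro{|\hat\mu-\mu|>\varepsilon}\le2e^{-2s\varepsilon^2}$ for every $\varepsilon\ge0$.
\end{theorem}

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $B$ be the output of the greedy algorithm, and let $W_\theta=\{i:w_i>\theta\}$. The set $S\cap W_\theta$ is a prefix of the order, so $B\cap W_\theta$ is a maximal independent subset of it. Hence every independent $I\subseteq S$ satisfies
\[
w(I)=\int_0^\infty|I\cap W_\theta|\,d\theta\ \le\ \int_0^\infty\rk(S\cap W_\theta)\,d\theta=w(B).
\]
Thus $f_w(S)=w(B)=\int_0^\infty\rk(S\cap W_\theta)\,d\theta$, and the integrand is monotone and submodular in $S$ for every $\theta$.
\end{proof}

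\begin{proof}[Proof of Fact~\ref{fact:phase}]
An integer $m$ lies in $[\frac{t}{d_i}+\rho_i,\frac{t+1}{d_i}+\rho_i)$ exactly when $t=\lfloor d_i(m-\rho_i)\rfloor=d_im-\lceil d_i\rho_i\rceil$. So $i\in\G_t$ if and only if $t\equiv-\lceil d_i\rho_i\rceil\pmod{d_i}$, and consecutive uses of $i$ are exactly $d_i$ rounds apart. The variables $\lceil d_i\rho_i\rceil$ are independent and uniform on $[d_i]$, which gives the distribution of $\G_t$.
\end{proof}

\end{document}
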